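\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\begin{document}

\title[Cyclic Jacobi method can fail for $6\times6$ matrices]{Cyclic Jacobi method can fail for symmetric $6\times6$ matrices, but not for smaller matrices with simple eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that not every cyclic Jacobi method is globally convergent. For an explicit cyclic pivot strategy there is a real symmetric $6\times6$ matrix whose off-diagonal norm tends to a positive limit, in exact arithmetic, although all pivot elements are nonzero and all rotation angles lie in $(-\pi/4,\pi/4)$. The same strategy fails on a Hermitian matrix with six distinct eigenvalues. For Hermitian matrices of size $n\leq5$ every cyclic strategy converges, except possibly when $n=5$ and the matrix has two different multiple eigenvalues. Hence all cyclic strategies converge on all Hermitian matrices with simple eigenvalues if and only if $n\leq5$. The proportion of globally convergent cyclic strategies tends to zero as $n$ grows. The counterexample carries over to the $J$-Jacobi method.
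\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the question whether the Jacobi eigenvalue method converges for every cyclic pivot strategy. Begovi\'c Kova\v{c} and Hari~\cite{BH4} proved that it does for symmetric matrices of size $4$. We show that the answer is negative for every size $n\geq6$. We also show that six is the exact size at which failure first occurs, both for Hermitian matrices with simple eigenvalues and for real symmetric matrices with at most one multiple eigenvalue.

Forsythe and Henrici~\cite{FH} proved convergence for the row-cyclic and column-cyclic strategies. The class of convergent strategies was enlarged in~\cite{Han,Naz,SS}, and more recently in~\cite{HBblock,HBcomplex,BHcblock}. For an arbitrary cyclic strategy, convergence is known if the method is modified by restricting its angles~\cite{Hen,BP}, and Mascarenhas~\cite{Mas} proved that the diagonal elements of the unmodified method converge. Brodlie and Powell~\cite{BP} record the general question as open and report a computation that failed because of rounding errors. In~\cite{BHpar} it is shown that a single cycle can make arbitrarily little progress.

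For a Hermitian matrix $A$ of size $n$, the Jacobi method generates the matrices
\begin{equation}\label{jacobi}
A^{(k+1)}=R_k^*A^{(k)}R_k,\quad k\geq0,\qquad A^{(0)}=A.
\end{equation}
Here $R_k$ is a \emph{rotation} in the plane of the pivot pair $(i,j)=(i(k),j(k))$. By this we always mean a matrix that differs from the identity only in the submatrix
\begin{equation}\label{rot}
\begin{bmatrix}c&-\bar s\\ s&c\end{bmatrix},\qquad c=\cos\phi,\quad |s|=|\sin\phi|,\quad |\phi|\leq\frac\pi4,
\end{equation}
in rows and columns $i,j$. If the pivot element $a_{ij}^{(k)}$ is zero, then $R_k=I$. Otherwise $R_k$ is chosen to annihilate it. For real $A$ this gives the usual formulas $s=\sin\phi$ and $\tan2\phi=2a_{ij}^{(k)}/(a_{ii}^{(k)}-a_{jj}^{(k)})$. If $a_{ii}^{(k)}=a_{jj}^{(k)}$ there are two possible rotations, and our results do not depend on the choice. The off-norm $S(A)=(\sum_{r<l}|a_{rl}|^2)^{1/2}$ satisfies
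\begin{equation}\label{off}
S^2(A^{(k+1)})=S^2(A^{(k)})-|a_{ij}^{(k)}|^2.
\end{equation}
The method \emph{converges on $A$} if $A^{(k)}$ tends to a diagonal matrix. It is \emph{globally convergent} if this holds for every $A$.

If one allows nontrivial rotations at zero pivots, the off-diagonal mass can be moved so that the pivot position never meets it. This observation is old. To our knowledge it goes back to~\cite{Han}, and the slow cycles in~\cite{BHpar} come from the same effect. The difficulty is to make the true method imitate such a motion forever. Large angles at small pivots require nearly equal diagonal elements, but every rotation drives two diagonal elements apart. In our example the mass circulates in a $5\times5$ submatrix. The sixth row and column decay geometrically, and their annihilation pushes the first five diagonal elements back together by exactly the required amounts.

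The paper has five sections. Section~\ref{sec:main} introduces the pivot ordering and states the main result, Theorem~\ref{tm:main}. Section~\ref{sec:aux} contains the tools: Subsection~\ref{sec:idle} serves the convergence proof, and Subsections~\ref{sec:periodic}--\ref{sec:shadow} serve the counterexample. The theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:J} treats the $J$-Jacobi method.

\section{Cyclic pivot strategies and the main result}\label{sec:main}

Let $\mathbf P_n=\{(r,l)\mid 1\leq r<l\leq n\}$ and $N=n(n-1)/2$. A \emph{cyclic strategy} repeats a fixed ordering of $\mathbf P_n$, and $N$ consecutive steps form a \emph{cycle}. For $n=6$ we use the ordering
\begin{align*}
\mathcal O_6={}&(2,3),(1,3),(1,6),\ (3,4),(2,4),(2,6),\ (4,5),(3,5),(3,6),\\
&(1,5),(1,4),(4,6),\ (1,2),(2,5),(5,6).
\end{align*}
Each of its five triples arises from the preceding one by the substitution $1\to2\to3\to4\to5\to1$, $6\to6$.

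\begin{Theorem}\label{tm:main}
\leavevmode
\begin{itemize}
\item[(i)] There is a real symmetric $6\times6$ matrix with five distinct eigenvalues for which the Jacobi method with the ordering $\mathcal O_6$ gives
$$\lim_{k\to\infty}S(A^{(k)})=7.$$
There is also a Hermitian $6\times6$ matrix with six distinct eigenvalues for which this limit is positive. In both cases every step has a nonzero pivot element and an angle in $(-\pi/4,\pi/4)$.
\item[(ii)] Let $A$ be Hermitian of size $n\leq5$. If $n=5$, assume that $A$ has at most one multiple eigenvalue. Then the Jacobi method converges on $A$ for every cyclic strategy.
\end{itemize}
\end{Theorem}

The proof is given in Section~\ref{sec:proof}. We first draw two consequences.

\begin{Corollary}\label{cor:iff}
Each of the following statements holds if and only if $n\leq5$.
\begin{itemize}
\item[(a)] Every cyclic Jacobi method converges on every Hermitian $n\times n$ matrix with simple eigenvalues.
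\item[(b)] Every cyclic Jacobi method converges on every real symmetric $n\times n$ matrix with at most one multiple eigenvalue.
\end{itemize}
\end{Corollary}

\begin{proof}
Only $n>6$ remains to be considered. Take a matrix $A$ from Theorem~\ref{tm:main}(i) and a diagonal matrix $\Lambda$ of size $n-6$ with large distinct elements. Use any ordering of $\mathbf P_n$ that induces $\mathcal O_6$ on $\mathbf P_6$. On $A\oplus\Lambda$ all pivot elements outside $\mathbf P_6$ are zero, so the method acts as it does on $A$.
\end{proof}

\begin{Corollary}
For $n\geq6$, the proportion of cyclic strategies that converge on all real symmetric $n\times n$ matrices is at most $(1-1/15!)^{n(n-1)/450}$.
\end{Corollary}

\begin{proof}
Take a maximal family of six-element index sets, no two of which share a pair. It has at least $\binom n6/\big(15\binom{n-2}4\big)=n(n-1)/450$ members. A uniformly random ordering induces independent, uniformly random orderings on these sets. If one of them is a copy of $\mathcal O_6$, the strategy fails, as in the preceding proof.
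\end{proof}

\section{Auxiliary results}\label{sec:aux}

\subsection{Idle processes}\label{sec:idle}

We start by describing the limits of a Jacobi process that does not converge.

\begin{Definition}
A sequence of Hermitian matrices $B^{(k+1)}=R_k^*B^{(k)}R_k$, $k\geq0$, whose rotations follow a cyclic strategy, is an \emph{idle process} if at every step $b_{ij}^{(k)}=0$, and $R_k=I$ whenever $b_{ii}^{(k)}\neq b_{jj}^{(k)}$.
\end{Definition}

An idle process changes neither the diagonal nor the off-norm.

\begin{Lemma}\label{lm:limit}
If a cyclic Jacobi method does not converge on $A$, then there is an idle process such that $B^{(0)}$ has the same eigenvalues as $A$, $S(B^{(0)})>0$, and the diagonal elements of $B^{(0)}$ are not all equal.
\end{Lemma}

\begin{proof}
By~\eqref{off} the pivot elements tend to zero. The diagonal converges, by the following argument (cf.~\cite{Mas}). A step moves two diagonal elements apart, keeps their sum, and changes each by at most $|a_{ij}^{(k)}|$. So for each $r$ the sum of the $r$ largest diagonal elements is nondecreasing and bounded. Hence the sorted diagonal converges, and the diagonal has finitely many accumulation points. Since its increments tend to zero, it converges. It follows that $\lim S(A^{(k)})>0$.

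By compactness there are $t_l\to\infty$ such that $A^{(t_lN+k)}$ and $R_{t_lN+k}$ converge for every $k$. The limits form an idle process, because the angles in the $(i,j)$ plane tend to zero if $a_{ii}^{(k)}$ and $a_{jj}^{(k)}$ have different limits.

Each step increases $\sum_r(a_{rr}^{(k)}-\frac1n\tr A)^2$ by $2|a_{ij}^{(k)}|^2$. If all diagonal elements had the same limit, this sum would tend to zero. Then all pivot elements would vanish and $A$ would be diagonal.
\end{proof}

\begin{Lemma}\label{lm:block}
Consider an idle process of size $m$ with zero diagonal. If $m\leq3$, then $B^{(0)}=0$. If $m=4$, the eigenvalues of $B^{(0)}$ are $a,a,-a,-a$ for some $a\geq0$.
\end{Lemma}

\begin{proof}
The case $m\leq2$ is trivial. Suppose that three consecutive pivot pairs form a triangle, which we number as $(1,2),(1,3),(2,3)$. Before the middle step we have $b_{12}=b_{13}=0$. That step therefore multiplies $b_{23}$ by a nonzero cosine, and the result must vanish. So the leading $3\times3$ submatrix is zero during these three steps. This settles $m=3$.

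If $m=4$, such a triangle is followed by the three remaining pairs, which we may number as $(1,4),(2,4),(3,4)$. Their pivot elements are the values that $b_{14},b_{24},b_{34}$ had at the end of the triangle, multiplied by zero, one and two cosines, respectively. Hence the whole matrix is zero.

Now let the ordering for $m=4$ be arbitrary. Write $\bar e$ for the pair complementary to a pair $e$. Adjacent steps $e,\bar e$ may be interchanged, since they do not affect each other. If $f$ and $g$ share one index and $e\notin\{f,\bar f,g,\bar g\}$, then $e$ or $\bar e$ forms a triangle with $f,g$. Therefore the matrix is zero if the periodic sequence of pivot pairs contains a pattern $e,\bar e,f,g$ or $e,f,g,\bar e$ with $g\neq\bar f$.

Assume that neither pattern occurs. Three couples cannot all lie at distance two on a cycle of length six. As the second pattern is absent, some complementary couple is adjacent. As the first pattern is absent, all three are. After renumbering, the sequence then contains
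$$(1,2),(3,4),\ (1,3),(2,4),\ (1,4),(2,3).$$
Before the two middle steps only $b_{14}$, $b_{23}$ and their conjugates can be nonzero. After them these positions must hold zeros. This gives
$$c_1c_2|b_{14}|=|s_1s_2||b_{23}|,\qquad c_1c_2|b_{23}|=|s_1s_2||b_{14}|,$$
where $c_l,s_l$ belong to the two middle rotations. Since $|s_1s_2|\leq c_1c_2$, we get $|b_{14}|=|b_{23}|=:a$, and the assertion follows.
\end{proof}

The orderings in the last case are the parallel orderings of~\cite{BH4,BHpar}.

\begin{Lemma}\label{lm:vector}
Let rotations be applied to a vector $x\in\mathbb C^m$ according to a cyclic strategy. Then $x=0$ in each of the following cases.
\begin{itemize}
\item[(i)] $m\leq3$, and during one cycle, its beginning and end included, every coordinate vanishes at some moment.
\item[(ii)] $m=4$, and every coordinate vanishes in all cycles, at a moment of the cycle that depends only on the coordinate.
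\end{itemize}
\end{Lemma}

\begin{proof}
A rotation $(u,v)\mapsto(u',v')$ of the form~\eqref{rot} has two properties.
\begin{itemize}
\item[(a)] If one of $u,u'$ and one of $v,v'$ vanish, then all four vanish.
\item[(b)] If $v=0$, then $|v'|\leq|u'|\leq|u|$. If $v'=0$, then $|v|\leq|u|$.
\end{itemize}

(i) By adding zero coordinates and identity rotations we may assume $m=3$. Number the planes as $(1,2),(1,3),(2,3)$, denote the vectors by $x^{(0)},\ldots,x^{(3)}$, and put $z=x_2^{(1)}=x_2^{(2)}$. If $z=0$, then $x_1^{(0)}$ and $x_3^{(3)}$ are obtained from $x_1^{(1)}$ and $x_3^{(2)}$ by multiplication by cosines. So each of $x_1,x_3$ vanishes at time $1$ or $2$, and $x=0$ by (a).

Suppose $z\neq0$. Reversing time and exchanging the indices $1,3$ if necessary, we have $x_2^{(0)}=0$. By (b), $0<|z|\leq|x_1^{(1)}|\leq|x_1^{(0)}|$, so $x_1^{(2)}=0$. By (a), $x_3^{(0)}=x_3^{(1)}\neq0$, and hence
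$$|x_3^{(2)}|^2=|x_1^{(1)}|^2+|x_3^{(1)}|^2>|z|^2.$$
Now (b) gives $x_3^{(3)}\neq0$. Thus $x_3$ never vanishes, a contradiction.

(ii) Suppose $x\neq0$. Call a maximal time interval on which a given coordinate is nonzero a \emph{run}. Between two consecutive prescribed zeros, a coordinate takes part in three rotations. So, apart from the initial runs, each run has one rotation that starts it, one that ends it, and at most one interior rotation involving its coordinate. By (a), a rotation that starts or ends a run of one coordinate is interior to a run of the other coordinate. The number $r_T$ of runs in the first $T$ cycles therefore satisfies $2r_T\leq r_T+O(1)$. But $r_T\to\infty$, since a run lasts at most one cycle and the vector is never zero. This is a contradiction.
\end{proof}

\subsection{A periodic idle process of size five}\label{sec:periodic}

Let $\Pi$ be the $5\times5$ permutation matrix with $\Pi e_l=e_{l+1}$, indices modulo $5$, so that $(\Pi^TB\Pi)_{rl}=b_{r+1,l+1}$. The real counterexample is built on the matrix
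\begin{equation}\label{B0}
B_0=\begin{bmatrix}
0&-\sqrt2&-\sqrt2&2\sqrt2&-\sqrt2\\
-\sqrt2&0&0&1&0\\
-\sqrt2&0&0&-3&4\\
2\sqrt2&1&-3&0&-3\\
-\sqrt2&0&4&-3&0
\end{bmatrix},\qquad S(B_0)=7.
\end{equation}
Its eigenvalues are $-4,-4,-1,1,8$, with the eigenvectors
\begin{gather*}
f_1=(0,0,1,0,-1)^T,\qquad f_2=(2\sqrt2,2,-1,-4,-1)^T,\\
(\sqrt2,1,1,1,1)^T,\qquad(-3\sqrt2,7,-1,1,-1)^T,\qquad(\sqrt2,0,-2,2,-2)^T.
\end{gather*}

To split the double eigenvalue we embed $B_0$ in a Hermitian family. For small real $\theta$, the implicit function theorem gives an analytic solution $\eta=4\theta+O(\theta^2)$ of
\begin{equation}\label{eta}
\sin(6\theta+\eta)=2\sin(2\eta-3\theta).
\end{equation}
Put
$$g=-2e^{3\ii\theta},\quad h=4e^{\ii\eta},\quad \sigma=\frac{\bar h}h,\quad\tau=\frac g{\bar g},\quad u=\frac{\tau g+h}2,\quad v=\frac{\bar g-\tau\bar h}2.$$
Then
\begin{equation}\label{compat}
2u=\sigma(\bar g+\tau\bar h),
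\end{equation}
because this relation becomes~\eqref{eta} after multiplication by $e^{\ii(\eta-3\theta)}$. Define
$$B_\theta=\begin{bmatrix}
0&g/\sqrt2&\bar\sigma g/\sqrt2&h/\sqrt2&\bar g/\sqrt2\\
\bar g/\sqrt2&0&0&\bar u&0\\
\sigma\bar g/\sqrt2&0&0&\bar v&\bar h\\
\bar h/\sqrt2&u&v&0&\bar v\\
g/\sqrt2&0&h&v&0
\end{bmatrix}.$$
For $\theta=0$ this is~\eqref{B0}, and $\sigma=\tau=1$.

For small $\omega=(\delta,\gamma,\alpha,\beta)\in\mathbb R^4$, let $G=G(\omega)$ and $H=H(\omega)$ be the unitary matrices that act in the planes $(2,3)$ and $(1,3)$, respectively, by
\begin{align*}
&\begin{bmatrix}c&-\bar s\\ s&c\end{bmatrix},& c&=\cos(\tfrac\pi4-\delta),& s&=\sigma e^{\ii\alpha}\sin(\tfrac\pi4-\delta),\\
&\begin{bmatrix}c'&s'\\ -\bar s'&c'\end{bmatrix},& c'&=\cos(\tfrac\pi4-\gamma),& s'&=\tau e^{\ii\beta}\sin(\tfrac\pi4-\gamma).
\end{align*}
They are rotations in the sense of~\eqref{rot} when $\delta,\gamma\geq0$. Set $U_\theta=G(0)H(0)$.

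\begin{Proposition}\label{pr:fixed}
Let $\theta$ be small. The principal submatrix of $B_\theta$ with indices $2,3$ and that of $G(0)^*B_\theta G(0)$ with indices $1,3$ are zero, and
\begin{equation}\label{fixed}
\Pi^TU_\theta^*B_\theta U_\theta\Pi=B_\theta.
\end{equation}
If $\theta\neq0$, the eigenvalues of $B_\theta$ are simple.
\end{Proposition}

\begin{proof}
By~\eqref{compat}, $G(0)$ changes the pairs $(b_{l2},b_{l3})$, $l=1,4,5$, into
$$(g,0),\qquad(\sigma\bar g,-\tau\bar h)/\sqrt2,\qquad(\bar h,h)/\sqrt2.$$
Then $H(0)$ changes the pairs $(b_{l1},b_{l3})$, $l=2,4,5$, into
$$(\bar g,g)/\sqrt2,\qquad(\bar h,0),\qquad(\bar v,u).$$
Both pivot submatrices are zero, and $b_{54}=v$ is unchanged. Lowering all indices by one gives $B_\theta$ again.

The derivative of $B_\theta$ at $\theta=0$ is $\ii K$, where $K$ is real and skew-symmetric, with
$$k_{13}=-11\sqrt2,\quad k_{15}=3\sqrt2,\quad k_{23}=k_{25}=0,\quad k_{34}=k_{45}=1,\quad k_{35}=-16.$$
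Thus $f_2^TKf_1=-80$. So the compression of $\ii K$ to the eigenspace of $-4$ has two different eigenvalues, and the double eigenvalue splits at first order.
\end{proof}

\subsection{The linearized equations}\label{sec:linear}

Let $B=B_\theta+Z$ with $Z$ Hermitian. Denote by $Z'$ and $Z''$ the terms of first order in $(Z,\omega)$ of $G^*BG$ and $H^*G^*BGH$. For real $\rho$ define
$$L_\theta(\rho)(Z,\omega)=\big(\rho Z-\Pi^TZ''\Pi,\ z'_{23},\ z''_{13}\big).$$
This is a linear map between real vector spaces of dimension $29$. It governs perturbations of the periodic process that are proportional to $\rho^t$, and its last two components express that the pivot elements are annihilated. For $\theta=0$ it is the direct sum of a real part, acting on $(\operatorname{Re}Z,\delta,\gamma)$, and an imaginary part, acting on $(\operatorname{Im}Z,\alpha,\beta)$.

Let $F$ be the symmetric $5\times5$ matrix whose first row is $(9,3\sqrt2,3,0,0)$ and which vanishes outside the first row and column. It will represent the effect of the sixth index. The essential point of the next result is that both $\delta$ and $\gamma$ are positive.

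\begin{Proposition}\label{pr:linear}
The map $L_0(1/4)$ is invertible. For $\lambda=313$, the solution of
\begin{equation}\label{lin}
L_0(1/4)(Z,\omega)=(\lambda\,\Pi^TF\Pi,\,0,\,0)
\end{equation}
has real $Z$, $\alpha=\beta=0$, and
\begin{equation}\label{values}
z_{23}=576,\qquad z'_{13}=1296,\qquad\delta=\frac{38133}{52},\qquad\gamma=\frac{32091}{104}.
\end{equation}
\end{Proposition}

\begin{proof}
We solve~\eqref{lin} for any real $\lambda$. The case $\lambda=0$ will give the invertibility.

\emph{The real part.} Write $p=z_{23}$, $q=z'_{13}$ and $z_{1l}=w_l/\sqrt2$ for $l\geq2$. The first rotation gives
\begin{align*}
z'_{12}&=\tfrac12(w_2+w_3),& q&=\tfrac12(w_3-w_2)-2\delta,\\
\sqrt2z'_{24}&=z_{24}+z_{34}+4\delta,&\sqrt2z'_{34}&=z_{34}-z_{24}-2\delta,\\
\sqrt2z'_{25}&=z_{25}+z_{35}-4\delta,&\sqrt2z'_{35}&=z_{35}-z_{25}+4\delta,
\end{align*}
and the second gives
\begin{align*}
\sqrt2z''_{12}&=z'_{12}-2\gamma,&\sqrt2z''_{23}&=z'_{12}+2\gamma,\\
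2z''_{14}&=w_4-\sqrt2z'_{34},&2z''_{34}&=w_4+\sqrt2z'_{34}-8\gamma,\\
2z''_{15}&=w_5-\sqrt2z'_{35}+2\gamma,&2z''_{35}&=w_5+\sqrt2z'_{35}+6\gamma.
\end{align*}
The conditions $z'_{23}=z''_{13}=0$ say that $z_{33}=z_{22}$ and $z_{11}=z_{22}-p$. The diagonal of~\eqref{lin} then reads
$$z_{11}=4(z_{22}+p),\quad z_{22}=4(z_{11}+q),\quad z_{33}=4z_{44}=16z_{55}=64(z_{11}-q+9\lambda).$$
These equations have the unique solution
\begin{equation}\label{pq}
(z_{11},z_{22},p,q)=\frac\lambda{313}(-1536,-960,576,1296).
\end{equation}
The ten off-diagonal equations are
\begin{align*}
w_2&=2(w_2+w_3)+8\gamma,& w_3&=4(z_{24}+z_{34})+16\delta,\\
w_4&=4(z_{25}+z_{35})-16\delta,& w_5&=2(w_2+w_3)-8\gamma+24\lambda,\\
p&=2(w_4+z_{34}-z_{24})-4\delta-16\gamma,& z_{35}&=2(w_4-z_{34}+z_{24})+4\delta,\\
z_{25}&=12\lambda,& z_{34}&=4z_{45},\\
z_{24}&=2(w_5+z_{35}-z_{25})+8\delta+12\gamma,& z_{45}&=2(w_5-z_{35}+z_{25})-8\delta+4\gamma.
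\end{align*}
The first eight of them, together with the formula for $q$, determine the elements of $Z$:
\begin{gather*}
3w_2=-4q-8\delta-8\gamma,\qquad3w_3=2q+4\delta-8\gamma,\qquad4w_4=p+z_{35}+16\gamma,\\
3w_5=72\lambda-4q-8\delta-56\gamma,\qquad15z_{35}=p-192\lambda+64\delta+16\gamma,\\
24z_{24}=3(z_{35}-p)+2q-68\delta-56\gamma,\\
24z_{34}=3(p-z_{35})+2q-20\delta+40\gamma.
\end{gather*}
The last two equations become
$$54\delta-84\gamma=11q-p,\qquad3444\delta+5736\gamma=15552\lambda-430q-26p.$$
This system is nonsingular. With~\eqref{pq} and $\lambda=313$ it yields~\eqref{values}.

\emph{The imaginary part.} Write $\operatorname{Im}Z=(m_{rl})$ and $m_{1l}=v_l/\sqrt2$. The two pivot conditions give $m_{23}=0$ and $v_3=v_2+2\alpha$. The other equations reduce to
\begin{gather*}
m_{25}=0,\quad v_2=-4v_2-8\beta,\quad v_5=-4v_2,\quad v_4=4m_{35}-16\alpha,\quad m_{35}=-4v_4,\\
m_{24}=2(m_{35}+v_5+2\beta),\qquad m_{34}=4m_{45}=8(m_{35}-v_5+4\beta),\\
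v_3=4(m_{24}+m_{34}+3\alpha),\qquad v_4=m_{24}-m_{34}+\alpha+4\beta.
\end{gather*}
The first two lines give
$$v_2=-\tfrac85\beta,\quad v_4=-\tfrac{16}{17}\alpha,\quad m_{24}=\tfrac{128}{17}\alpha+\tfrac{84}5\beta,\quad m_{34}=\tfrac{512}{17}\alpha-\tfrac{96}5\beta.$$
The third line becomes $68\beta=1365\alpha$ and $680\beta=351\alpha$. Hence $\alpha=\beta=0$ and $\operatorname{Im}Z=0$.
\end{proof}

\subsection{From approximate to exact solutions}\label{sec:shadow}

The Jacobi rotation is not a continuous function of the matrix near a zero pivot submatrix. We shall therefore treat the angles as unknowns of an implicit recurrence, and use the following version of the Lyapunov--Perron method.

\begin{Lemma}\label{lm:shadow}
Let $\Phi$ be a smooth map from a neighborhood of $(0,0)$ in $\mathbb R^d\times\mathbb R^d$ to $\mathbb R^d$, with $\Phi(0,0)=0$. Let $P,Q$ be its partial derivatives at $(0,0)$ with respect to the two arguments, and assume that the polynomial $\det(P+\rho Q)$ is not identically zero. Suppose that $0<\nu<1$ and
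$$\hat X_t=O(\nu^t),\qquad\Phi(\hat X_t,\hat X_{t+1})=O(\nu^{3t}).$$
Then there are $t_0$ and a sequence $X_t=\hat X_t+o(\nu^{2t})$ such that $\Phi(X_t,X_{t+1})=0$ for all $t\geq t_0$.
\end{Lemma}

\begin{proof}
Choose $r\in(\nu^3,\nu^2)$ such that the polynomial has no zero on the circle $|\rho|=r$. Near this circle there is a Laurent expansion
$$(P+\rho Q)^{-1}=\sum_{l\in\mathbb Z}K_l\rho^l,\qquad C:=\sum_l\|K_l\|r^l<\infty,$$
with real matrices $K_l$. Consider the Banach space of sequences $f=(f_t)_{t\geq t_0}$ with the norm $\sup_tr^{-t}\|f_t\|$, and put $f_t=0$ for $t<t_0$. The operator $(\mathcal Kf)_t=\sum_lK_lf_{t+l}$ has norm at most $C$ and satisfies
$$P(\mathcal Kf)_t+Q(\mathcal Kf)_{t+1}=f_t.$$
Define
$$\Psi(f)_t=f_t-\Phi\big(\hat X_t+(\mathcal Kf)_t,\ \hat X_{t+1}+(\mathcal Kf)_{t+1}\big).$$
Then $\|\Psi(0)\|=O((\nu^3/r)^{t_0})$. For $\|f\|\leq1$ the arguments of $\Phi$ are $O(\nu^{t})$, so $\Psi$ has a Lipschitz constant $O(\nu^{t_0})$ on the unit ball. For large $t_0$ it is a contraction of this ball. Its fixed point $f$ gives $X=\hat X+\mathcal Kf$, and $X_t-\hat X_t=O(r^t)$.
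\end{proof}

\section{Proof of Theorem~\ref{tm:main}}\label{sec:proof}

\subsection*{Proof of (i)}
For $\eps>0$, a Hermitian $5\times5$ matrix $B$ and $y\in\mathbb C^5$, set
\begin{equation}\label{Aeps}
\mathcal A(B,y)=\begin{bmatrix}B&\eps^{-1/2}y\\ \eps^{-1/2}y^*&-\eps^{-1}-\tr B\end{bmatrix}.
\end{equation}
These are all Hermitian $6\times6$ matrices with trace $-1/\eps$, so rotations preserve this form. The transformations $G$ and $H$ take $(B,y)$ to $(D,x)=(H^*G^*BGH,\,H^*G^*y)$.

\emph{The step at the position $(1,6)$.} Let $(D,x)$ be close to $(D_\theta,0)$, where $D_\theta=U_\theta^*B_\theta U_\theta$. The matrix $D_\theta$ has zero diagonal, so in $\mathcal A(D,x)$ the difference $a_{11}-a_{66}$ is close to $1/\eps$. Hence the Jacobi step at $(1,6)$ has a small angle, and its result $(D^+,x^+)$ is a smooth function of $(D,x)$.

Put $\zeta=\|D-D_\theta\|+\|x\|^2$. For fixed $\eps$, the rotation~\eqref{rot} of this step has $s=\sqrt\eps\,\bar x_1(1+O(\zeta))$. Therefore $x_1^+=0$ and, for $2\leq l\leq5$,
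\begin{equation}\label{third}
\begin{aligned}
d_{11}^+&=d_{11}+|x_1|^2+O(\zeta\|x\|^2),\\
d_{l1}^+&=d_{l1}+x_l\bar x_1-\tfrac\eps2|x_1|^2(D_\theta)_{l1}+O(\zeta\|x\|^2),\\
x_l^+&=x_l-\eps x_1(D_\theta)_{l1}+O(\zeta\|x\|).
\end{aligned}
\end{equation}
Outside the first row and column, $D$ is unchanged. We write~\eqref{third} as
$$D^+=D+E(x)+O(\zeta\|x\|^2),\qquad x^+=Tx+O(\zeta\|x\|).$$
Here $T$ is a matrix, and the quadratic map $E$ satisfies $E(\mu x)=|\mu|^2E(x)$ for $\mu\in\mathbb C$. The formulas for $E$ and $T$ make sense for all $(\theta,\eps)$ near $(0,0)$ and are continuous there.

\emph{The recurrence.} The unknowns are $X_t=(Z_t,y_t,\omega_t)$. Apply $G_t=G(\omega_t)$, then $H_t=H(\omega_t)$, and then the Jacobi step at $(1,6)$ to $\mathcal A(B_\theta+Z_t,y_t)$. Denote the result by $(D_t^+,x_t^+)$. We require
\begin{equation}\label{rec}
\begin{gathered}
B_\theta+Z_{t+1}=\Pi^TD_t^+\Pi,\qquad y_{t+1}=\Pi^Tx_t^+,\\
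\big(G_t^*(B_\theta+Z_t)G_t\big)_{23}=0,\qquad\big(H_t^*G_t^*(B_\theta+Z_t)G_tH_t\big)_{13}=0.
\end{gathered}
\end{equation}
This is a smooth system $\Phi(X_t,X_{t+1})=0$ with $d=39$, and $\Phi(0,0)=0$ by Proposition~\ref{pr:fixed}. Its pencil $P+\rho Q$ is the direct sum of $L_\theta(\rho)$ and of $\rho I-M$, regarded as a real linear map, where $M=\Pi^TTU_\theta^*$.

\emph{An approximate solution.} For $\theta=\eps=0$ we have
$$My=\Big(\frac{y_2+y_3}{\sqrt2},\ \frac{y_1}{\sqrt2}+\frac{y_3-y_2}2,\ y_4,\ y_5,\ 0\Big)^T.$$
The eigenvalues of this map are $\frac12,-1,0,0,0$. The simple eigenvalue $\mu=\frac12$ has the eigenvector $\hat y=\sqrt{313}\,(2\sqrt2,2,0,0,0)^T$, and
$$U_0^*\hat y=\sqrt{313}\,(3,\sqrt2,1,0,0)^T,\qquad E(U_0^*\hat y)=313F.$$
For small $(\theta,\eps)$ the eigenpair $(\mu,\hat y)$ of $M$ continues continuously. By Proposition~\ref{pr:linear}, $L_\theta(|\mu|^2)$ remains invertible, and the solution of
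$$L_\theta(|\mu|^2)(\hat Z,\hat\omega)=\big(\Pi^TE(U_\theta^*\hat y)\Pi,\,0,\,0\big)$$
is close to the one described in~\eqref{values}. Fix $\theta$ and $\eps>0$ so small that
\begin{equation}\label{signs}
0<|\mu|<1,\quad\hat\delta>0,\quad\hat\gamma>0,\quad\hat z_{23}\neq0,\quad\hat z'_{13}\neq0,\quad(U_\theta^*\hat y)_1\neq0.
\end{equation}

Put $\nu=|\mu|$ and $\hat X_t=(\nu^{2t}\hat Z,\,\mu^t\hat y,\,\nu^{2t}\hat\omega)$. Along this sequence $\zeta=O(\nu^{2t})$. So $\hat X_t$ satisfies the equation for $y_{t+1}$ in~\eqref{rec} up to $O(\nu^{3t})$, and the other equations up to $O(\nu^{4t})$. The determinants of $L_\theta(\rho)$ and $\rho I-M$ are nonzero polynomials. Lemma~\ref{lm:shadow} now gives an exact solution
$$X_t=\hat X_t+o(\nu^{2t}),\qquad t\geq t_0.$$
If $\theta=0$, then $\mu$, $\hat y$ and $\hat Z$ can be taken real, with $\hat\alpha=\hat\beta=0$. In that case we apply the lemma to the real system, in which $\alpha=\beta=0$ and $d=22$, and obtain a real solution.

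\emph{The solution is a Jacobi process.} We have $\delta_t=\nu^{2t}(\hat\delta+o(1))$ and $\gamma_t=\nu^{2t}(\hat\gamma+o(1))$. The three pivot elements at stage $t$ are
$$\nu^{2t}\big(\hat z_{23}+o(1)\big),\qquad\nu^{2t}\big(\hat z'_{13}+o(1)\big),\qquad\eps^{-1/2}\mu^t\big((U_\theta^*\hat y)_1+o(1)\big).$$
By~\eqref{signs}, after increasing $t_0$, all pivot elements are nonzero and all angles have modulus less than $\pi/4$. By~\eqref{rec}, $G_t$ and $H_t$ annihilate their pivot elements.

A pivot submatrix with a nonzero pivot element has two distinct eigenvalues. A unitary matrix with positive diagonal that diagonalizes it is therefore determined by the order of these eigenvalues, and the two orders give the cosines $c$ and $\sqrt{1-c^2}$. As $c>1/\sqrt2$ for $G_t$ and $H_t$, they are the uniquely determined Jacobi rotations.

Let $A=\mathcal A(B_\theta+Z_{t_0},y_{t_0})$ and $\tilde\Pi=\Pi\oplus1$. Undoing the shifts of the indices, we see that the Jacobi method with the ordering $\mathcal O_6$ generates
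$$A^{(3m)}=\tilde\Pi^m\,\mathcal A(B_\theta+Z_{t_0+m},\,y_{t_0+m})\,\tilde\Pi^{-m},\qquad m\geq0.$$
The middle factor tends to $B_\theta\oplus(-1/\eps)$. Hence $S(A^{(k)})\to S(B_\theta)>0$, and the eigenvalues of $A$ are $-1/\eps$ and those of $B_\theta$. For $\theta=0$ the matrix $A$ is real, has five distinct eigenvalues, and the limit is $7$. For small $\theta\neq0$ it has six distinct eigenvalues, by Proposition~\ref{pr:fixed}. \qed

\subsection*{Proof of (ii)}
Suppose that a cyclic method does not converge on $A$, and take the idle process from Lemma~\ref{lm:limit}. Divide the indices into classes with equal diagonal elements, and partition the matrices accordingly. There are at least two classes, and only rotations within a class differ from the identity. So the Frobenius norm of every block is constant.

Consider the off-diagonal block of two classes $\mathcal I,\mathcal J$ with $|\mathcal I|\geq|\mathcal J|$. Rotations within $\mathcal I$ act on it from the left and those within $\mathcal J$ act from the right. Each of its elements vanishes whenever it is the pivot element. Since $n\leq5$, there are two cases.
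\begin{itemize}
\item If $|\mathcal I|\leq3$ and $|\mathcal J|\leq2$, at most one step of each cycle acts from the right. Start a cycle just after that step, if there is one, and stop just before it recurs. Lemma~\ref{lm:vector}(i) applies to each column, so the block is zero.
\item If $|\mathcal I|=4$ and $|\mathcal J|=1$, the block is zero by Lemma~\ref{lm:vector}(ii).
\end{itemize}

Thus $B^{(0)}$ is block diagonal. Each diagonal block, with its diagonal subtracted, undergoes an idle process of its own. Since $S(B^{(0)})>0$, Lemma~\ref{lm:block} shows that one class has four indices and that its block has two different double eigenvalues. Then $n=5$ and $A$ has two multiple eigenvalues, contrary to the assumption. \qed

\begin{Remark}
Adding a multiple of the identity does not change the rotations. So the matrices in Theorem~\ref{tm:main}(i) can be taken positive definite, and the one-sided Jacobi method for the singular value decomposition fails on their Cholesky factors.

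Three questions are not settled here: convergence on $5\times5$ matrices with two multiple eigenvalues, the existence of a real $6\times6$ counterexample with simple eigenvalues, and whether a cyclic method can fail on a set of positive measure.
\end{Remark}

\section{An application to the $J$-Jacobi method}\label{sec:J}

Let $A$ be real, symmetric and positive definite, and let $J$ be diagonal with elements $\pm1$. The $J$-Jacobi method of Veseli\'c~\cite{Ves} treats the problem $Ax=\lambda Jx$ by congruences that preserve $J$. If the two signs at the pivot pair agree, it uses the Jacobi rotation. Otherwise it uses the hyperbolic rotation
$$\begin{bmatrix}\cosh\vartheta&\sinh\vartheta\\ \sinh\vartheta&\cosh\vartheta\end{bmatrix},\qquad\tanh2\vartheta=-\frac{2a_{ij}}{a_{ii}+a_{jj}}.$$
For $J=\diag(1,1,-1,-1)$ every cyclic strategy converges~\cite{BH4}. Our construction gives a failure in size six, in which the hyperbolic steps keep the diagonal elements together.

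\begin{Corollary}
Let $J=\diag(1,1,1,1,1,-1)$. There is a real symmetric positive definite $6\times6$ matrix $A$ for which the $J$-Jacobi method with the ordering $\mathcal O_6$ gives $S(A^{(k)})\to7$.
\end{Corollary}

\begin{proof}
Take $\theta=0$ and replace~\eqref{Aeps} by
$$\mathcal A(B,y)=\begin{bmatrix}9I-B&\eps^{-1/2}y\\ \eps^{-1/2}y^T&\eps^{-1}-9-\tr B\end{bmatrix}.$$
The method preserves $\tr(JA)$, and hence this form. The largest eigenvalue of $B_0$ is $8$, so for $\eps<1/9$ the matrix is positive definite near $(B_0,0)$. The Jacobi rotations for $9I-B$ and for $B$ coincide.

In the hyperbolic step at $(1,6)$ we have $a_{11}+a_{66}=\eps^{-1}+O(\zeta)$, and thus $\vartheta=-\sqrt\eps\,x_1(1+O(\zeta))$. The update formulas are $a_{11}^+=a_{11}+a_{16}\tanh\vartheta$ and, for $2\leq l\leq5$,
$$a_{l1}^+=a_{l1}\cosh\vartheta+a_{l6}\sinh\vartheta,\qquad a_{l6}^+=a_{l1}\sinh\vartheta+a_{l6}\cosh\vartheta.$$
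They give~\eqref{third} with $-\eps$ in place of $\eps$. The maps $E$ and $T$ are unchanged at $\eps=0$, so~\eqref{signs} holds for small $\eps$. The rest of the proof of Theorem~\ref{tm:main}(i) then yields a real $J$-Jacobi process whose off-norm tends to $S(9I-B_0)=7$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH4} E. Begovi\'c Kova\v{c}, V. Hari, \emph{Jacobi method for symmetric $4\times4$ matrices converges for every cyclic pivot strategy}, Numer. Algorithms 78 (2018); arXiv:1701.02387.

\bibitem{BHpar} E. Begovi\'c Kova\v{c}, V. Hari, \emph{On the global convergence of the Jacobi method for symmetric matrices of order 4 under parallel strategies}, Linear Algebra Appl. 524 (2017); arXiv:1701.02334.

\bibitem{BHcblock} E. Begovi\'c Kova\v{c}, V. Hari, \emph{Convergence of the complex block Jacobi methods under the generalized serial pivot strategies}, arXiv:2401.00533.

\bibitem{BP} K. W. Brodlie, M. J. D. Powell, \emph{On the convergence of cyclic Jacobi methods}, J. Inst. Math. Appl. 15 (1975), 279--287.

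\bibitem{FH} G. E. Forsythe, P. Henrici, \emph{The cyclic Jacobi method for computing the principal values of a complex matrix}, Trans. Amer. Math. Soc. 94 (1960), 1--23.

\bibitem{Han} E. R. Hansen, \emph{On cyclic Jacobi methods}, J. Soc. Indust. Appl. Math. 11 (1963), 448--459.

\bibitem{HBblock} V. Hari, E. Begovi\'c Kova\v{c}, \emph{Convergence of the cyclic and quasi-cyclic block Jacobi methods}, Electron. Trans. Numer. Anal. 46 (2017); arXiv:1604.05825.

\bibitem{HBcomplex} V. Hari, E. Begovi\'c Kova\v{c}, \emph{On the convergence of complex Jacobi methods}, Linear Multilinear Algebra 69 (2021); arXiv:1810.12720.

\bibitem{Hen} P. Henrici, \emph{On the speed of convergence of cyclic and quasicyclic Jacobi methods for computing eigenvalues of Hermitian matrices}, J. Soc. Indust. Appl. Math. 6 (1958), 144--162.

\bibitem{Mas} W. F. Mascarenhas, \emph{On the convergence of the Jacobi method for arbitrary orderings}, SIAM J. Matrix Anal. Appl. 16 (1995), 1197--1209.

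\bibitem{Naz} L. Nazareth, \emph{On the convergence of the cyclic Jacobi method}, Linear Algebra Appl. 12 (1975), 151--164.

\bibitem{SS} G. Shroff, R. Schreiber, \emph{On the convergence of the cyclic Jacobi method for parallel block orderings}, SIAM J. Matrix Anal. Appl. 10 (1989), 326--346.

\bibitem{Ves} K. Veseli\'c, \emph{A Jacobi eigenreduction algorithm for definite matrix pairs}, Numer. Math. 64 (1993), 241--269.

\end{thebibliography}

\end{document}
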